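\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TC}{TC}

\begin{document}
\title{A Scaling Law for Quantum Memory Advantage in Sequence Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum sequence models can require far less memory than classical ones, but known separations do not say how much this is worth in the loss by which sequence models are trained and compared: the cross entropy per token. We here determine this trade-off. Up to logarithmic factors, the largest excess cross entropy that an $n$-qubit source can force on every classical model with $S$ bits of memory is $n/S$, until $S$ reaches the Hilbert space dimension $2^n$. Past this point it decays exponentially in $S/2^n$. The upper bound holds for every quantum model on every data set. The lower bound is unconditional, needs no input sequence, and applies to arbitrary classical latent-variable models. A single explicit, translationally invariant source with an efficient unit cell exhibits the power law over an exponentially wide range of $S$. We also construct data that an $n$-qubit next-token predictor can predict but that no classical machine with $2^{n-5}$ bits can tell from noise. The source of these separations is a contraction principle: a classical latent variable of bounded size cannot keep a randomly driven quantum state from mixing.
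\end{abstract}

\section{Introduction}

A sequence model must compress what it has seen into a latent state, and it is natural to ask whether a quantum latent state compresses better. A line of work based on contextuality~\cite{kwb,gao,ahhg} shows that it can. In particular, Anschuetz and Gao~\cite{ag} constructed, for each constant $k$, trainable $n$-qubit recurrent networks that sufficiently regular classical networks cannot match with fewer than $\binom nk-1$ latent dimensions. They closed by asking what could be gained by quantizing modern language models.

Larger separations are known from communication complexity. An $n$-qubit message can be worth $\Omega(2^{n/2})$ bits for decision problems~\cite{gkkrw}, and $\Omega(2^n)$ bits for sampling and search problems~\cite{montanaro,adgg}. Separations of this kind have been demonstrated experimentally~\cite{kretschmer}, extended to learning from massive data~\cite{zhao}, and attached to language models~\cite{wang}. Two features keep them from answering the question above. First, they count the errors that a classical model makes on a whole sequence. One error per sequence suffices for the separation of Ref.~\cite{ag}, which is stated in backward cross entropy, whereas a language model is judged by its forward cross entropy \emph{per token}. Second, they rely on an external party to pose a question that the model could not anticipate. A generative model of a single stream chooses its own questions, and may choose those it can answer. Exponential separations survive this freedom~\cite{astvw}, and trade-offs between accuracy and memory have been studied for quantum models of stochastic processes~\cite{gu,yang,banchi}. To our knowledge, the optimal trade-off was not known.

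We here find it. Let $\eps^*(n,S)$ be the excess cross entropy per token of the best $S$-bit classical model on the hardest $n$-qubit source of bits. We prove three results.
\begin{enumerate}
\item \textbf{A scaling law.} For all $S\ge n$,
\begin{equation}\label{eq:law}
\eps^*(n,S)\approx\frac1S\log\frac{1}{1-2^{-S/2^n}},
\end{equation}
up to a factor $O(\log(2S/n))$ and a constant rescaling of $S$. Thus $\eps^*$ is about $n/S$ for $S\ll2^n$, and about $2^{-\Theta(S/2^n)}/S$ for $S\gg2^n$.
\item \textbf{An explicit source.} One translationally invariant source, with $O(n)$ qubits of memory and $\operatorname{poly}(n)$ gates per token, forces a loss of $n/S$ up to logarithmic factors simultaneously for all $n\le S\le2^n$.
\item \textbf{A near-maximal advantage in prediction.} There are data on which an $n$-qubit machine predicts a token with probability $4/5$, but which look uniformly random to every classical one-pass machine with $2^{n-5}$ bits.
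\end{enumerate}

Both sides of Eq.~\eqref{eq:law} bear on quantum language modeling. At any fixed accuracy per token, quantum memory saves at most a constant factor, however contextual the data are. On the other hand, a classical model may have to nearly double its memory each time it halves its excess loss, and keep doing so until its memory is exponentially large. In this range no classical architecture does substantially better, in the worst case, than one that remembers the last $S$ tokens. The bound $\eps^*\le n/S$ is a quantum version of known facts about short context windows~\cite{fmg,sklv}, and for stationary sources it is essentially contained in Refs.~\cite{gu,sklv}. Our main contribution is the matching lower bound at every scale.

The third result also has a consequence outside of machine learning. An $n$-qubit one-way protocol for a two-party decision problem can be simulated with $O(2^{n/2})$ bits~\cite{montanaro}, so a reduction from such a problem cannot prove a larger memory lower bound. We pass this barrier by using many cuts of the stream at once. We obtain a one-pass decision problem on $T$ bits that is solvable with $\log T$ qubits but requires $\Omega(T/\log^2T)$ classical bits. For comparison, the separations of Ref.~\cite{zhao}, which build on iterated Forrelation~\cite{bs,ssw}, set polylogarithmically many qubits against $T^{1-\delta}$ bits for constant $\delta>0$.

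Sec.~\ref{sec:prelim} defines the models that we compare. Sec.~\ref{sec:circuits} introduces the quantum sources behind our lower bounds. Sec.~\ref{sec:main} states the results and explains why they hold, and Sec.~\ref{sec:disc} discusses their limits. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Tokens are bits unless stated otherwise, and logarithms are in base $2$. We write $D(\cdot\|\cdot)$, $H$ and $I$ for relative entropy, entropy and mutual information. All constants, including those in asymptotic notation, are absolute.

\subsection{Quantum Sequence Models}

An \emph{$n$-qubit model} consists of an initial density matrix $\rho$ on $n$ qubits and a \emph{unit cell} for each position $i$. The cell is a pair of completely positive maps $\mathcal I_{i,0},\mathcal I_{i,1}$ whose sum preserves the trace. The model generates a string with probability
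\begin{equation}
p(y_1,\ldots,y_\ell)=\tr\left[\mathcal I_{\ell,y_\ell}\circ\cdots\circ\mathcal I_{1,y_1}(\rho)\right].
\end{equation}
It is \emph{translationally invariant} if the cell does not depend on $i$.

A \emph{predictor} instead reads a given string, and before each token announces a distribution for it, obtained by measuring its memory. Letting an $n$-qubit predictor sample tokens from its own announcements gives an $n$-qubit model $p$. By Jensen's inequality, $-\log p(y)$ is at most the predictor's expected logarithmic loss on $y$. Upper bounds on $p(y)$ therefore limit predictors as well.

\subsection{Classical Sequence Models}

An \emph{$S$-bit model} has at most $2^S$ latent states, an initial distribution over them, and arbitrary stochastic kernels $F_i(y_i,\lambda_i\mid\lambda_{i-1})$. This is a position-dependent hidden Markov model. We place no restriction on its smoothness, running time or number of parameters. The class contains all finite-precision recurrent networks, as well as Transformers whose cache fits in $S$ bits. The latent state need not be a function of the past tokens, so it can also hold a plan for future tokens.

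Write $p_\ell$ and $q_\ell$ for the laws of the first $\ell$ tokens. The forward cross entropy of $q$ on data from $p$ exceeds its least possible value by $D(p_\ell\|q_\ell)$. We define
\begin{equation}
\eps(p,S)=\liminf_{\ell\to\infty}\frac1\ell\inf_{q}D(p_\ell\|q_\ell),\qquad \eps^*(n,S)=\sup_p\eps(p,S),
\end{equation}
where $q$ ranges over $S$-bit models and $p$ over $n$-qubit models. Our bounds involve the decreasing function
\begin{equation}
g(s)=\log\frac1{1-2^{-s}}=\log\left(1+\frac1{2^s-1}\right).
\end{equation}
We will use the elementary estimates
\begin{equation}\label{eq:g}
2^{-s}\le g(s)\le\log(1+2/s)\quad(s>0),\qquad g(s)\le2^{1-s}\quad(s\ge1).
\end{equation}

\section{Self-Describing Circuits}\label{sec:circuits}

Our sources apply a random circuit to their memory, report each gate as they apply it, and then report a measurement outcome.

A \emph{self-describing circuit} with parameters $(m,K,\tau)$ is given by a unit vector $\psi_0\in\mathbb R^d$, where $d=2^m$, and orthogonal matrices $V_{i,0},V_{i,1}$ for $1\le i\le\tau$. A \emph{segment} $z\in\{0,1\}^\tau$ determines the product
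\begin{equation}
U_z=V_{\tau,z(\tau)}\cdots V_{1,z(1)}.
\end{equation}
For $K$ segments $\mathbf z=(z_1,\ldots,z_K)$, put $\psi(\mathbf z)=U_{z_K}\cdots U_{z_1}\psi_0$. A \emph{sentence} consists of independent uniform segments $Z_1,\ldots,Z_K$, followed by $Y\in\{0,1\}^m$ drawn with probability $\psi(\mathbf Z)_Y^2$.

An $m$-qubit model generates a sentence by using the Kraus operators $V_{i,b}/\sqrt2$, measuring its qubits one at a time, and resetting them. Relative to the uniform distribution $\nu$, a sentence has density
\begin{equation}
L(\mathbf z,y)=d\,\psi(\mathbf z)_y^2.
\end{equation}
The mean of $L-1$ is the linear cross-entropy score of random circuit sampling~\cite{arute}. We want circuits for which this score cannot be raised by biasing the segments independently of each other.

\begin{definition}\label{def:hiding}
A distribution $\mu$ on $\{0,1\}^\tau$ is \emph{$R$-flat} if $\mu(z)\le2^{R-\tau}$ for all $z$. A self-describing circuit is \emph{$R$-hiding} if:
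\begin{enumerate}
\item[(a)] $\E_\nu L^2\ge5/2$ and $\E_\nu L^3\le16$;
\item[(b)] for every $y$, and every product distribution $\mu_1\times\cdots\times\mu_K$ in which more than $K/2$ factors are $R$-flat, the mean of $L(\mathbf z,y)$ is at most $3/2$.
\end{enumerate}
\end{definition}

The loss per token will be inversely proportional to the length of a sentence. We therefore need segments of length only $O(R)$, and as few of them as possible.

\subsection{Explicit Construction}\label{sec:explicit}

Identify the computational basis with the field $\mathbb F_{2^m}$, and let $a=2\lceil4R/m\rceil$. A segment $z$ of $\tau=2am$ bits lists the coefficients of a polynomial $P_z$ of degree less than $2a$ over this field. With $\Tr$ the field trace and $\mathsf H$ the Hadamard transform on $m$ qubits, set
\begin{equation}
s_z(x)=(-1)^{\Tr P_z(x)},\qquad U_z=\mathsf H\operatorname{diag}(s_z),\qquad\psi_0=|+\rangle^{\otimes m}.
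\end{equation}
The trace is linear over $\mathbb F_2$. Each bit of $z$ therefore switches on one diagonal gate $(-1)^{\Tr(\beta x^j)}$, with $\beta$ a basis element of the field, and this gate has a circuit of size $\operatorname{poly}(m)$. With two segments this is a derandomized relative of the Forrelation circuit~\cite{aa}.

\begin{lemma}\label{lem:explicit}
If $m\ge16$ and $m\le R\le2^{m/4}$, this circuit is $R$-hiding with $K=2$ and $\tau\le20R$.
\end{lemma}

\subsection{Random Construction}

To let $R$ approach and exceed the dimension, we draw the $V_{i,b}$ once from the Haar measure and use more segments.

\begin{lemma}\label{lem:random}
There is a constant $C$ such that, for all $R\ge m\ge4$, there is an $R$-hiding circuit on $m$ qubits with $\tau=O(R)$ and $K=O\bigl(m/g(CR/2^m)\bigr)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:hiding}.

\section{The Trade-Off Between Classical Memory and Cross Entropy}\label{sec:main}

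\subsection{Upper and Lower Bounds}

The scaling law rests on two propositions, proved in Appendices~\ref{app:upper} and~\ref{app:loss}.

\begin{proposition}\label{prop:upper}
Let $p$ be an $n$-qubit model, let $d=2^n$, and let $w,t\ge1$ be integers. There is a classical model $q$ with at most $2^w\binom{d+t-1}{t}^2$ latent states such that, for every string $y$ of every length $\ell$,
\begin{equation}
q(y)\ge\left(\frac{t}{d+t-1}\right)^{\lceil\ell/w\rceil}p(y).
\end{equation}
For $t=1$, it suffices to use $2^w$ latent states, which record fewer than $w$ of the most recent tokens.
\end{proposition}

To state the lower bound, take $r$ independent sentences of one circuit. Their \emph{interleaving} lists all $r$ first segments, then all $r$ second segments, and so on, and finally all $r$ outcomes. It has length $r(K\tau+m)$ and is generated by an $rm$-qubit model.

\begin{proposition}\label{prop:lower}
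Let $p$ be the law of the interleaving of $r$ sentences of an $R$-hiding circuit, where $R\ge2^{10}$. If $S\le2^{-11}rR$, then every $S$-bit model $q$ has $D(p\|q)\ge2^{-10}r$.
\end{proposition}

\subsubsection{Intuition Behind Proposition~\ref{prop:upper}}

A classical model can follow the quantum state exactly for $w$ tokens by remembering those tokens. It must then round the state to one of finitely many values and begin again. We round at random, so that the average effect is depolarizing noise. Such noise leaves the true state in the mixture with a definite weight, and the logarithm of this weight bounds the loss. The crudest rounding forgets the state entirely and loses $n$ bits per block. Since the bound holds string by string, it holds on any data set, whether or not $p$ describes that data well.

\subsubsection{Intuition Behind Proposition~\ref{prop:lower}}

Condition a classical model on its latent states at the $K$ segment boundaries. The segments and the outcome become independent. The conditioning reveals at most $KS$ bits, so if the segments are to look uniform overall, most of them must stay flat. Condition (b) of Definition~\ref{def:hiding} then caps the model's score, while condition (a) says that the true source scores higher. Using many small registers multiplies the loss by the number of registers, which accounts for the factor $n$ in the law.

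It remains to see why flat segments hide the state. Let $f$ be a function on the sphere, and let $v$ be a unit tangent vector at $\psi$. If $U$ is Haar random, then, given $U\psi$, the direction $Uv$ is uniform in the tangent space. Spending $R$ bits to bias $U$ can align $Uv$ with $\nabla f(U\psi)$ only up to a correlation of about $\sqrt{1-2^{-2R/d}}$. Averaging over a flat segment thus shrinks the Lipschitz constant of $f$ by roughly this factor. This is the origin of the function $g$.

\subsection{Main Results}

The following theorems are proved in Appendix~\ref{app:main}.

\begin{theorem}[Scaling law]\label{thm:law}
There are constants $c,C>0$ such that, for all sufficiently large $n$ and all integers $S\ge n$,
\begin{equation}
\frac{c}{\log(2S/n)}\cdot\frac{g(CS/2^n)}{S}\;\le\;\eps^*(n,S)\;\le\;C\,\frac{g(S/2^{n+2})}{S}.
\end{equation}
Also $\eps^*(n,S)\le n/S$, and for $n\le S\le2^{0.99n}$ this is tight up to a factor $O(\log(2S/n))$.
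\end{theorem}

In Theorem~\ref{thm:law} the hardest source may depend on $S$. Empirical scaling laws concern fixed data and a growing model, and the power law persists in that sense too.

\begin{theorem}[One source for all scales]\label{thm:fixed}
For every $n$ there is an explicit translationally invariant model $p$ on $O(n)$ qubits, whose unit cell uses $\operatorname{poly}(n)$ gates, such that for all integers $n\le S\le2^n$,
\begin{equation}
\Omega\left(\frac{n}{S\log^3(2S/n)}\right)\le\eps(p,S)\le O\left(\frac nS\right).
\end{equation}
\end{theorem}

The sources above generate their data, but they do not necessarily predict it well in a single run. The last theorem gives an advantage that can be observed directly.

\begin{theorem}[Next-token prediction]\label{thm:predict}
For all sufficiently large $n$ there is a distribution $\pi$ on strings of length $T=O(n^22^n)$ with the following properties.
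\begin{enumerate}
\item An $n$-qubit machine that reads the first $T-1$ tokens once guesses the last token with probability at least $4/5$.
\item For every randomized one-pass classical machine with at most $2^{n-5}$ bits of memory, the acceptance probabilities under $\pi$ and under the uniform distribution differ by at most $8^{-n}$.
\end{enumerate}
Both machines may use position-dependent operations.
\end{theorem}

On such data the quantum machine has logarithmic loss at most $1-1/(4T)$ per token: it assigns probability $4/5$ to its guess, and predicts all other tokens uniformly. The classical machine guesses no token with probability above $1/2+8^{-n}$. Since the binary entropy of $x\le1/2$ is at least $2x$, its loss is at least $1-2\cdot8^{-n}$ per token. The gap is $\Omega(1/(S\log^2S))$ for $S=2^{n-5}$. The exponent of the scaling law is therefore the same for predictors as for generative models.

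\begin{corollary}\label{cor:stream}
There is a partial Boolean function on $O(n^22^n)$ bits that can be computed in one pass, with bounded error, using $n+O(1)$ qubits, but that requires $\Omega(2^n)$ classical bits.
\end{corollary}

At this input length $O(2^n\log n)$ bits always suffice (Appendix~\ref{app:upper}), so the corollary is optimal up to a factor $\log n$.

\section{Discussion}\label{sec:disc}

The scaling law tells us what a memory separation is worth in cross entropy. If a separation defeats $S$ bits using $n$ qubits, the gain over the best $S$-bit model is at most $n/S$ bits per binary token, and sources exist for which it is nearly this large. For example, consider the qubit networks of Ref.~\cite{ag}, with each input--output pair encoded in $b$ bits. They can be matched to excess forward cross entropy $\eps$ per step with $O(nb/\eps)$ bits, although finite backward cross entropy requires $\Omega(n^k)$ latent dimensions. Our upper bound counts only memory, and the classical model in it may need exponential time per token. A large improvement in perplexity from a quantum language model with few qubits thus remains possible, but it would have to come from computation rather than from memory.

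Several questions remain. The two sides of Theorem~\ref{thm:law} differ by a logarithmic factor and by the constant inside $g$, and we do not know which side is closer to the truth. The sources that reach $S=\Omega(2^n)$ with exactly $n$ qubits are position-dependent and not explicit. The explicit source of Theorem~\ref{thm:fixed} uses a constant factor more qubits. The lower bound tolerates a constant probability of error in each register's outcome (Appendix~\ref{app:loss}), but achieving this over a long sentence would require error correction. Finally, our results concern expressivity. It would be interesting to know whether training a generic quantum network finds sources of this kind.

\appendix

\section{Classical Simulation}\label{app:upper}

Our rounding rule uses a finite version of the optimal measurement on several copies of a state; see Ref.~\cite{dbe}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
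In this proof pure states are written as density matrices. Let $\Pi$ project onto the symmetric subspace of $(\mathbb C^d)^{\otimes t}$, which has dimension $N=\binom{d+t-1}{t}$. The Haar average of $\phi^{\otimes t}$ over pure states $\phi$ is $\Pi/N$. These operators form a compact subset of a real affine space of dimension $N^2-1$. By Carath\'eodory's theorem there are at most $N^2$ pure states $\phi_\alpha$, with weights $\omega_\alpha\ge0$, such that $\sum_\alpha\omega_\alpha\phi_\alpha^{\otimes t}=\Pi/N$.

For a pure state $\sigma$, define
\[
P(\alpha\mid\sigma)=\binom{d+t-2}{t-1}\,\omega_\alpha\,\bigl(\tr\phi_\alpha\sigma\bigr)^{t-1}.
\]
Write $\Pi$ as the average of the permutation operators, and contract its first $t-1$ factors with $\sigma$. Permutations fixing the last factor give the identity $\mathbb I$, and all others give $\sigma$. Hence
\begin{equation}\label{eq:round}
\sum_\alpha P(\alpha\mid\sigma)\,\phi_\alpha=\frac{\mathbb I+(t-1)\sigma}{d+t-1}\succeq\kappa\sigma,\qquad\kappa=\frac t{d+t-1}.
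\end{equation}
Taking the trace shows that $P(\cdot\mid\sigma)$ is a distribution. For mixed $\sigma$, define it by averaging over an eigendecomposition. Eq.~\eqref{eq:round} still holds.

Divide the positions into blocks of length $w$. The classical latent state consists of an index $\alpha$, initially drawn from $P(\cdot\mid\rho)$, and the tokens emitted so far in the current block. Within a block, tokens are drawn as if the quantum model had begun that block in the state $\phi_\alpha$. When the last token of the block is emitted, the index and the tokens determine a conditional quantum state $\sigma$. The model draws a new index from $P(\cdot\mid\sigma)$ and clears its tokens.

Let $\rho_y$ be the unnormalized quantum state after emitting $y$, so that $p(y)=\tr\rho_y$. Let $q(y,\alpha)$ be the probability that the classical model emits $y$ and then holds $\alpha$. The maps $\mathcal I_{i,b}$ are linear and positive, so Eq.~\eqref{eq:round} and induction give
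\[
\sum_\alpha q(y,\alpha)\,\phi_\alpha\succeq\kappa^{j+1}\rho_y
\]
whenever $y$ consists of $j$ full blocks. Applying the maps for the final, possibly partial, block and taking the trace proves the claim. For $t=1$ we can start every block from $\mathbb I/d$ and omit the index.
\end{proof}

The same proof applies to larger alphabets and to cells that depend on an input token. The model stores the inputs of the current block along with the outputs, and the inequality holds for every input sequence. If a step involves $b$ bits, taking $t=1$ and $w=\lceil n/\eps\rceil$ gives the bound used in Sec.~\ref{sec:disc}. For a decision problem on $O(n^2d)$ input bits, take $w=d$ and let $t$ be a large multiple of $n^2d$. Then $q\ge0.99p$, and the memory is $O(d\log n)$ bits.

\section{From Hiding to Cross Entropy}\label{app:loss}

For a tuple $X=(X_1,\ldots,X_{K+1})$, define its conditional total correlation by
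\[
\TC(X\mid W)=\sum_jH(X_j\mid W)-H(X\mid W).
\]
The trade-off between this quantity and $I(W;X)$ is a multipartite form of relaxed Wyner common information~\cite{wyner,sg}. The passage from one sentence to $r$ sentences below is the standard chain-rule argument for such quantities.

\begin{lemma}\label{lem:info}
Let $X=(Z_1,\ldots,Z_K,Y)$ be a sentence of an $R$-hiding circuit, where $R\ge2^{10}$. If a finite random variable $W$ satisfies $I(W;X)\le2^{-10}KR$, then $\TC(X\mid W)\ge2^{-9}$.
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $(W,X)$, and set
\[
Q(w,\mathbf z,y)=P(w)\,P(y\mid w)\prod_jP(z_j\mid w).
\]
Then $\TC(X\mid W)=D(P\|Q)$.

Put $h_j(z_j,w)=2^\tau P(z_j\mid w)$ and $I_j=I(W;Z_j)=\E_P\log h_j$. The segments are independent, so $\sum_jI_j\le I(W;X)$. Since $-x\log x\le1$, the negative part of $\log h_j$ has mean at most $1$. By Markov's inequality, $\beta_j(w)=P(h_j>2^{R-1}\mid w)$ satisfies $\E\beta_j\le(I_j+1)/(R-1)$.

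Call $j$ \emph{heavy} at $(w,\mathbf z)$ if $h_j(z_j,w)>2^{R-1}$ or $\beta_j(w)>1/2$. Under $Q$, given $w$, this has probability at most $2\beta_j(w)$. A second use of Markov's inequality gives
\[
Q(\text{at least $K/2$ indices are heavy})\le\frac{4(2^{-10}R+1)}{R-1}\le\frac1{64}.
\]
Now condition $Q$ on $w$, on $y$, and on the set of heavy indices. The segments remain independent, and each segment that is not heavy has an $R$-flat law. Condition (b) therefore yields
\[
\E_Q\min(L,16)\le\frac32+\frac{16}{64}=\frac74.
\]
On the other hand, $\min(L,16)\ge L-L^2/64$, and $X$ has density $L$. Condition (a) yields
\[
\E_P\min(L,16)\ge\E_\nu L^2-\frac{\E_\nu L^3}{64}\ge\frac94.
\]
Thus $P$ and $Q$ are at total variation distance at least $1/32$. Pinsker's inequality gives $D(P\|Q)\ge2^{-9}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume that $D(p\|q)$ is finite. Write the interleaving as $\mathbf X=(B_1,\ldots,B_{K+1})$, where $B_j$ collects the $j$th segments and $B_{K+1}$ the outcomes. Let $W$ list the latent states of $q$ at the $K$ boundaries between these blocks. It takes at most $2^{KS}$ values, and under $q$ the blocks are independent given $W$.

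Consider the joint law $P(\mathbf x,w)=p(\mathbf x)\,q(w\mid\mathbf x)$, and compute all entropies under $P$. The relative entropy of $P$ from the joint law $q(\mathbf x,w)$ equals $D(p\|q)$. Among product distributions, the product of the marginals is the closest to a given law in relative entropy. Applying this for each $w$ shows that
\[
D(p\|q)\ge\sum_jH(B_j\mid W)-H(\mathbf X\mid W).
\]
Let $X^{(1)},\ldots,X^{(r)}$ be the individual sentences, and put $W_i=(W,X^{(1)},\ldots,X^{(i-1)})$. By the chain rule, and since conditioning reduces entropy,
\[
H(B_j\mid W)\ge\sum_iH(X_j^{(i)}\mid W_i),\qquad H(\mathbf X\mid W)=\sum_iH(X^{(i)}\mid W_i).
\]
Hence $D(p\|q)\ge\sum_i\TC(X^{(i)}\mid W_i)$, and every term is nonnegative. The sentences are independent, so
\[
\sum_iI(W_i;X^{(i)})=I(W;\mathbf X)\le KS.
\]
At least $r/2$ indices therefore have $I(W_i;X^{(i)})\le2KS/r\le2^{-10}KR$. Each contributes at least $2^{-9}$ by Lemma~\ref{lem:info}.
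\end{proof}

We record two extensions. First, suppose that a source emits a succession of independent interleavings. Conditioned on the earlier tokens, an $S$-bit model is again an $S$-bit model, with a new initial distribution. By the chain rule for relative entropy, \emph{the bounds of Proposition~\ref{prop:lower} add over the interleavings}.

Second, suppose that noise acts independently on the $r$ registers and changes each outcome with probability at most $1/64$. This lowers $\E_P\min(L,16)$ by at most $1/4$. The proposition then holds with $2^{-12}r$ in place of $2^{-10}r$.

\section{Proofs of the Hiding Property}\label{app:hiding}

\subsection{The Explicit Construction}

The argument uses a level-two inequality, as in the communication lower bound for Forrelation in Ref.~\cite{grt}. We need Bonami's inequality~\cite{odonnell}: a multilinear polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_a\le(a-1)\|f\|_2$ for all $a\ge2$.

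\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
We have $8\le8R/m\le a\le10R/m\le R$, so $\tau=2am\le20R$ and $2a\le d$. By interpolation, the signs $s_z(x)$ are uniform and $2a$-wise independent when $z$ is uniform. With $\phi=U_{z_1}\psi_0$,
\[
L(\mathbf z,y)=\Bigl(\sum_u(-1)^{y\cdot u}s_{z_2}(u)\phi_u\Bigr)^2,\qquad\phi_u=\frac1d\sum_x(-1)^{u\cdot x}s_{z_1}(x).
\]
The even moments of a weighted sum of independent signs are at most those of a Gaussian of the same variance. Thus $\E_\nu L^3\le15$ and $\E\phi_u^4\le3/d^2$. Expanding the fourth moment gives $\E_\nu L^2=3-2\sum_u\E\phi_u^4\ge3-6/d$. This proves (a).

For (b), both $\mu_1$ and $\mu_2$ are $R$-flat. The matrices $A_j=\E_{\mu_j}s_zs_z^{\mathsf T}-\mathbb I$ have zero diagonal. Let $J$ be the diagonal matrix with entries $(-1)^{y\cdot u}$. Independence gives
\[
\E L=\frac1d\tr\bigl[J(\mathbb I+A_2)J\,\mathsf H(\mathbb I+A_1)\mathsf H\bigr]\le1+\frac{\|A_1\|_F\|A_2\|_F}{d},
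\]
where $\|\cdot\|_F$ is the Frobenius norm.

If $A_j\ne0$, let $f(z)=s_z^{\mathsf T}A_js_z/\|A_j\|_F$. Its second moment under the uniform law is $2$. Its $a$th moment is the same as for fully independent signs, and $a$ is even. By flatness and Bonami's inequality,
\[
\|A_j\|_F=\E_{\mu_j}f\le\bigl(2^R\,\E_\nu f^a\bigr)^{1/a}\le\sqrt2\,a\,2^{R/a}\le\sqrt2\,R\,d^{1/8}.
\]
Therefore $\E L\le1+2R^2d^{-3/4}\le1+2d^{-1/4}\le3/2$.
\end{proof}

\subsection{Contraction by Flat Segments}

Mixing of products of dense subsets is familiar for quasirandom groups~\cite{gowers}, and contraction of Lipschitz constants is the dual form of positive coarse Ricci curvature~\cite{ollivier}. We need a version that applies to exponentially small subsets of short words.

Let $d\ge4$ be even. Let $\mathcal X$ be the set of orthonormal pairs $(x,v)$ in $\mathbb R^d$, with its rotation-invariant probability measure. We call the family $(U_z)$ \emph{$t$-uniform} if
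\[
\bigl|\E_zh(U_zx,U_zv)-\E_{\mathcal X}h\bigr|\le\tfrac1{32}\,\E_{\mathcal X}h
\]
for every $(x,v)\in\mathcal X$ and every polynomial $h$ of degree at most $t$ that is nonnegative on $\mathcal X$. Here $z$ is uniform.

\begin{lemma}\label{lem:design}
Let $N=\binom{2d+t}{t}$. For $\tau=\lceil3\log N\rceil+10$, there are orthogonal matrices $V_{i,b}$ for which $(U_z)$ is $t$-uniform.
\end{lemma}

\begin{proof}
Let $\mathcal P\subset L^2(\mathcal X)$ consist of the polynomials of degree at most $t$, so that $\dim\mathcal P\le N$. The orthogonal group acts transitively on $\mathcal X$ and preserves $\mathcal P$. The sum of the squares of an orthonormal basis of $\mathcal P$ is therefore the constant $\dim\mathcal P$. By the Cauchy--Schwarz inequality, $\|h\|_\infty\le\sqrt N\|h\|_2$ for $h\in\mathcal P$. If also $h\ge0$, then $\|h\|_2^2\le\|h\|_\infty\E_{\mathcal X}h$, and so $\|h\|_2\le\sqrt N\,\E_{\mathcal X}h$.

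Let $\Gamma(U)$ be the orthogonal operator $h\mapsto h(U\cdot,U\cdot)$ on the mean-zero part of $\mathcal P$. Its Haar average is zero. Choose the $V_{i,b}$ independently from the Haar measure. If $z\ne z'$, then $U_{z'}$ contains a factor that is absent from $U_z$, so the two are independent and Haar distributed. Only the terms $z=z'$ survive in
\[
\E_V\bigl\|\E_z\Gamma(U_z)\bigr\|_F^2\le N2^{-\tau}.
\]
Fix matrices for which the squared norm is at most this bound. For nonnegative $h\in\mathcal P$, the error in the definition of $t$-uniformity is then at most
\[
\sqrt N\cdot\sqrt{N2^{-\tau}}\cdot\|h\|_2\le N^{3/2}2^{-\tau/2}\,\E_{\mathcal X}h\le\tfrac1{32}\,\E_{\mathcal X}h.\qedhere
\]
\end{proof}

For a polynomial $f$ on $\mathbb R^d$ and a distribution $\mu$ on segments, define
\[
\Lip f=\max_{(x,v)\in\mathcal X}\langle\nabla f(x),v\rangle,\qquad(\mathcal T_\mu f)(x)=\E_{z\sim\mu}f(U_zx).
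\]
Thus $\Lip f$ is the Lipschitz constant of $f$ for the geodesic distance on the unit sphere. Let $\bar f$ be the mean of $f$ on the sphere.

\begin{lemma}[Contraction]\label{lem:contract}
Let $M,\Delta\ge1$ be integers, let $(U_z)$ be $t$-uniform with $t\ge2M\Delta$, and set
\[
\gamma=\left(2^{R+1}\Big/\binom{d/2+M-1}{M}\right)^{1/(2M)}.
\]
Suppose that $f$ has degree at most $\Delta$, and that exactly $k$ of the distributions $\mu_1,\ldots,\mu_K$ are $R$-flat. Then
\[
\bigl|\E_{\mathbf z\sim\mu_1\times\cdots\times\mu_K}f(\psi(\mathbf z))-\bar f\,\bigr|\le4\gamma^k\Lip f.
\]
\end{lemma}

\begin{proof}
For any $\mu$, the operator $\mathcal T_\mu$ preserves the spherical mean and does not increase the degree. For $(x,v)\in\mathcal X$,
\begin{equation}\label{eq:grad}
\langle\nabla\mathcal T_\mu f(x),v\rangle=\E_{z\sim\mu}\langle\nabla f(U_zx),U_zv\rangle.
\end{equation}
In particular, $\Lip\mathcal T_\mu f\le\Lip f$.

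The polynomial $h(x,v)=\langle\nabla f(x),v\rangle^{2M}$ is nonnegative and has degree at most $2M\Delta$. Under the invariant measure, given $x$, the vector $v$ is uniform on the unit sphere of the $(d-1)$-dimensional space $x^\perp$. The projection of $\nabla f(x)$ onto this space has norm at most $\Lip f$. The moments of the uniform measure on a sphere give
\[
\frac{\E_{\mathcal X}h}{(\Lip f)^{2M}}\le\prod_{j=0}^{M-1}\frac{2j+1}{d-1+2j}\le\prod_{j=0}^{M-1}\frac{2j+2}{d+2j}=\binom{d/2+M-1}{M}^{-1}.
\]
(If $\Lip f=0$ there is nothing to prove.) When $\mu$ is $R$-flat, Jensen's inequality and $t$-uniformity bound Eq.~\eqref{eq:grad} by $(2^{R+1}\E_{\mathcal X}h)^{1/(2M)}$. Hence $\Lip\mathcal T_\mu f\le\gamma\Lip f$.

The expectation in the statement is the value of $\mathcal T_{\mu_1}\cdots\mathcal T_{\mu_K}f$ at $\psi_0$. This function has mean $\bar f$ and Lipschitz constant at most $\gamma^k\Lip f$. The sphere has geodesic diameter less than $4$, and the claim follows.
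\end{proof}

\subsection{The Random Construction}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We use the standard estimate
\begin{equation}\label{eq:binom}
\log\binom{i+j}{i}=\Theta\bigl(i\log(1+j/i)\bigr)\qquad(1\le i\le j).
\end{equation}
Put $b=d/2-1$, and let $M$ be the least integer with $\binom{b+M}{M}\ge2^{2R+2}$. Successive binomial coefficients in this sequence have ratio at most $d/2$, and $R\ge\log d$. Hence $\log\binom{b+M}{M}=\Theta(R)$.

Apply Lemma~\ref{lem:design} with $t=6M$. We have $2d\le6b$, and the right side of Eq.~\eqref{eq:binom} is homogeneous in $(i,j)$. Therefore
\[
\tau=O\left(\log\binom{6b+6M}{6M}\right)=O(R).
\]

Let $f(x)=dx_y^2$. The spherical means of $f^2$ and $f^3$ are $3d/(d+2)\ge8/3$ and $15d^2/((d+2)(d+4))\le15$. Applying $t$-uniformity to the last segment proves (a).

Next, $\bar f=1$ and $\Lip f\le d$. Lemma~\ref{lem:contract} applies with $\Delta=2$ and $\gamma\le2^{-(R+1)/(2M)}$. Choose
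\[
K=\left\lceil\frac{4M(m+3)}{R+1}\right\rceil.
\]
Then $4d\gamma^{K/2}\le1/2$, which proves (b).

Since $2^{2R+2}\le\binom{b+M}{M}\le d^M$, we have $mM\ge R$, and so $K=O(mM/R)$. It remains to show that $R/M=\Omega(g(CR/d))$ for a large constant $C$.

If $M\le b$, Eq.~\eqref{eq:binom} gives $R/M=\Theta(\log(1+b/M))$. In particular $M=O(R)$, so $b/M\ge2d/(CR)$ for large $C$. The claim follows from Eq.~\eqref{eq:g}.

If $M>b$, it gives $R=\Theta(b\log(1+M/b))$. Thus $R=\Omega(d)$ and $M\le d\,2^{O(R/d)}$. For large $C$ we have $CR/d\ge1$ and $R/M=\Omega(2^{-CR/d})$. The claim again follows from Eq.~\eqref{eq:g}.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{The Scaling Law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bound.} Proposition~\ref{prop:upper} with $t=1$ and $w=S$ gives $\eps^*\le n/S$. For the sharper bound, let $d=2^n$, $s=S/d$ and $w=\lfloor S/2\rfloor$. If $t=1$, or if $N=\binom{d+t-1}{t}\le2^{S/4}$, the proposition gives an $S$-bit model, and
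\[
\eps^*(n,S)\le\frac3S\log(1+d/t).
\]

Suppose that $s\le12$. Take $t=\max\{1,\lfloor s^2d/144\rfloor\}$, so that $s^2d/288\le t\le d$. If $t>1$, then
\[
\log N\le t\log(2ed/t)\le3\sqrt{td}\le S/4.
\]
Moreover $\log(1+d/t)\le\log(1+288/s^2)\le34\log(1+1/s)\le34\,g(s/4)$, because $2^{s/4}-1\le s$ in this range.

Suppose that $s>12$. Take $t=\lfloor d\,2^{s/4}/(2e)\rfloor\ge d$. Then $N\le(2et/d)^d\le2^{S/4}$, and $\log(1+d/t)=O(2^{-s/4})=O(g(s/4))$.

\emph{Lower bound.} Put $u=S/n$ and $m=\lceil8\log u\rceil+160$.

First suppose that $m\le n$. Let $r=\lfloor n/m\rfloor\ge n/(2m)$ and $R=2^{12}mu$. Then $S\le2^{-11}rR$. Also $R\le2^{m/4}$, since $u\le2^{m/8}$ and $2^{12}m\le2^{m/8}$. Let $p$ emit independent interleavings of $r$ sentences from Lemma~\ref{lem:explicit}. It uses $rm\le n$ qubits. Each interleaving has length at most $41rR$, and costs any $S$-bit model at least $2^{-10}r$ bits by Proposition~\ref{prop:lower}. Thus
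\[
\eps(p,S)=\Omega(1/R)=\Omega\left(\frac n{S\log(2S/n)}\right).
\]
This suffices, since $g(CS/2^n)=O(n)$.

Now suppose that $m>n$. For large $n$ this forces $\log(2S/n)\ge n/16$. Apply Lemma~\ref{lem:random} on all $n$ qubits with $R=2^{11}S$, and take $r=1$. After enlarging $C$, a sentence has length $O(nS/g(CS/2^n))$. It costs any $S$-bit model at least $2^{-10}$ bits, so
\[
\eps(p,S)=\Omega\left(\frac{g(CS/2^n)}{nS}\right)=\Omega\left(\frac{g(CS/2^n)}{S\log(2S/n)}\right).
\]
Finally, $g(CS/2^n)=\Omega(n)$ for $S\le2^{0.99n}$, which gives the last claim.
\end{proof}

\subsection{One Source for All Scales}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $0\le j\le n$, set
\[
m_j=8j+160,\qquad r_j=\lceil n/m_j\rceil,\qquad R_j=2^{12+j}m_j.
\]
As above, Lemma~\ref{lem:explicit} applies. Call the interleaving of $r_j$ of its sentences a \emph{block of scale $j$}. Such a block uses $r_jm_j=O(n)$ qubits and has length $O(2^jn)$. It costs $\Omega(n/(j+1))$ bits for every model with $S\le2^jn$.

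The source repeats a fixed schedule. Each period contains $\lceil2^{2n-j}/(j+1)^2\rceil$ independent blocks of scale $j$, for each $j$ in turn. A period has length $O(n4^n)$, so a counter of $O(n)$ bits makes the source translationally invariant. From this counter the cell computes which register to address and which phase gate, Hadamard transform, measurement or reset to apply. This takes $\operatorname{poly}(n)$ gates, using scratch qubits that are not carried between tokens.

Given $S$, choose $j=\lceil\log(S/n)\rceil$. The blocks of scale $j$ alone give
\[
\eps(p,S)=\Omega\left(\frac1{n4^n}\cdot\frac{2^{2n-j}}{(j+1)^2}\cdot\frac n{j+1}\right)=\Omega\left(\frac n{S\log^3(2S/n)}\right).
\]
The upper bound is Proposition~\ref{prop:upper} with $t=1$ and $w=S$.
\end{proof}

\subsection{Next-Token Prediction}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
\emph{The data.} Let $d=2^{n-1}$, and let $a$ be an odd integer within $1$ of $\sqrt d$. The function $\theta(x)=\sin(a\arcsin x)$ is, up to sign, the Chebyshev polynomial of degree $a$. It is odd, and on $[-1,1]$ it satisfies $|\theta|\le1$ and $|\theta'|\le a^2$.

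Set $M=d/2$, $\Delta=ad$, $R=d/8$ and $K=10n$. Lemma~\ref{lem:design} provides a $2M\Delta$-uniform family with $\tau=O(d\log d)$. Since $\binom{d-1}{d/2}\ge2^{d-1}/d$, the factor $\gamma$ in Lemma~\ref{lem:contract} is at most $2/3$ for large $n$. Consequently, if all $K$ segments are independent and $R$-flat, then
\begin{equation}\label{eq:mix}
\bigl|\E f(\psi(\mathbf z))-\bar f\,\bigr|\le4d^2(2/3)^{10n}\le\tfrac12\,8^{-n}
\end{equation}
for every $f$ with degree at most $\Delta$ and $\Lip f\le d^2$.

To sample from $\pi$, draw uniform segments $\mathbf z$ and a uniform sign $b$. Given these, draw independent signs $\sigma_1,\ldots,\sigma_d$ with means $b\,\theta(\psi(\mathbf z)_i)$. The string is $(\mathbf z,\sigma,b)$, of length $T=K\tau+d+1=O(n^22^n)$.

\emph{The quantum predictor.} Start in $\bigl(|0\rangle|+\rangle^{\otimes(n-1)}+|1\rangle|\psi_0\rangle\bigr)/\sqrt2$. While reading $\mathbf z$, apply the indicated matrices, controlled on the first qubit. On reading $\sigma_i$, multiply the amplitude of $|1\rangle|i\rangle$ by $\sigma_i$. Then measure Pauli $X$ on the first qubit and output the result $\hat b$. Given the string, $\hat b$ has mean $d^{-1/2}\sum_i\sigma_i\psi(\mathbf z)_i$. Hence
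\[
\E[b\hat b]=\E F(\psi(\mathbf z)),\qquad F(x)=d^{-1/2}\sum_ix_i\theta(x_i).
\]
The polynomial $F$ has degree $a+1$ and $\Lip F\le1+a^2\le d^2$. By Eq.~\eqref{eq:mix}, $\E[b\hat b]=\bar F+o(1)$.

For $x$ uniform on the sphere, $\sqrt d\,x_1$ has second moment $1$ and converges in distribution to a standard Gaussian $G$. As $\theta$ is bounded and $a/\sqrt d\to1$,
\[
\bar F=\E\bigl[\sqrt d\,x_1\theta(x_1)\bigr]\longrightarrow\E[G\sin G]=e^{-1/2}.
\]
The success probability thus tends to $(1+e^{-1/2})/2>4/5$.

\emph{Classical machines.} By fixing its random choices, we may assume that the machine is deterministic. It has $S\le d/16$ bits. Let $\lambda_j$ be its state after $j$ segments. The segments are uniform under both distributions, so the path $(\lambda_0,\ldots,\lambda_K)$ has the same law under both.

Given the path, the segments are independent, and the $j$th is uniform on the set of segments that lead from $\lambda_{j-1}$ to $\lambda_j$. For a fixed $\lambda_{j-1}$ there are at most $2^S$ such sets. The probability of falling in one of density below $2^{-R}$ is therefore at most $2^{S-R}$. So, except with probability $K2^{-d/16}\le8^{-n}/2$, all $K$ conditional laws are $R$-flat.

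Fix such a path. The machine's decision is then a function $A(\sigma,b)\in\{0,1\}$. When $\psi(\mathbf z)=x$, it accepts under $\pi$ with probability
\[
f(x)=2^{-d-1}\sum_{\sigma,b}A(\sigma,b)\prod_{i=1}^d\bigl(1+b\sigma_i\theta(x_i)\bigr).
\]
This polynomial has degree at most $ad$. Its partial derivatives on the sphere are bounded by $a^2$, so $\Lip f\le a^2\sqrt d\le d^2$ for large $d$. The spherical measure is invariant under changing the sign of any coordinate, and $\theta$ is odd. Hence $\bar f=2^{-d-1}\sum_{\sigma,b}A(\sigma,b)$, which is the acceptance probability under the uniform distribution given the same path. By Eq.~\eqref{eq:mix}, the two conditional acceptance probabilities differ by at most $8^{-n}/2$. Adding the probability of the exceptional paths completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Let $\pi_b$ be the law of $(\mathbf z,\sigma)$ given $b$. By the computation above, the quantum predictor succeeds with probability at least $4/5$ for each value of $b$. Concatenate a constant number of independent samples from $\pi_b$, and let the quantum machine output the majority of its guesses. It uses $n+O(1)$ qubits, and with enough samples it outputs $b$ with probability at least $0.99$.

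Define the partial function to equal $b$ on every input on which this machine outputs $b$ with probability at least $2/3$. By Markov's inequality, a concatenation drawn from $\pi_b$ has value $b$ with probability at least $0.97$. A bounded-error classical algorithm would therefore distinguish the concatenations for $b=+1$ and $b=-1$ with constant advantage.

However, Theorem~\ref{thm:predict}, applied to tests that also check the value of the last token, shows that $2^{n-5}$ bits distinguish $\pi_b$ from uniform with advantage at most $2\cdot8^{-n}$. Replacing the samples by uniform strings one at a time bounds the advantage on the concatenations by $O(8^{-n})$. For large $n$, the classical algorithm thus needs more than $2^{n-5}$ bits.
\end{proof}

\end{document}
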